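# On Aggregation of Misdated and Censored Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that uncensored lifetimes are recorded with an independent additive error of unknown law, while every subject's censoring time and censoring indicator are recorded correctly. There are no validation data, and it is not known which dates are wrong. We find minimax risks, up to constant factors, in the interior of the follow-up interval. The censoring density is assumed bounded away from zero and infinity, and the lifetime density is assumed bounded, with non-negligible mass in that interior.

If a date is exact with probability at least $p$, the minimax mean squared error for a survival probability is $\min\{1/(np^2),n^{-2/3}\}$, whether or not the error law is known. Thus any fixed $p>0$ restores the parametric rate, with no smoothness assumption. If the censoring times of uncensored subjects are discarded and the error law is unknown, no fixed $p<1$ allows a rate faster than $n^{-2/3}$.

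For Sobolev densities of known order $\alpha\ge1$, one estimator satisfies an explicit risk bound for every error law. An oracle who knows the law cannot improve this bound if the law has finite support, or is a boundedly supported law contaminated by a positive density of finite Fisher information. Over all laws with exact fraction at least $p$, the minimax integrated squared error is $n^{-2\alpha/(2\alpha+\kappa)}$, where $\kappa=1,\,7/4,\,2,\,3$ for $p>1/2$, $p=1/2$, $0<p<1/2$ and $p=0$, respectively.

## 1. INTRODUCTION

Let $T$ be a lifetime with density $f$, distribution function $F$ and survival function $S=1-F$. Let $C$ be an administrative censoring time, known for every subject, at which the status $\Delta:=\mathbf 1(T\le C)$ is verified. If $\Delta=1$, a date $Y:=T+\varepsilon$ is recorded for the event. The error $\varepsilon$ has an unknown law $\mu$, and dates are not edited to agree with statuses. We observe $n$ independent copies of $(C,\Delta,\Delta Y)$. When $T,C,\varepsilon$ are independent, the mixed density of an observation is

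$$f^C(c)S(c)\ \text{ if }\Delta=0,\qquad f^C(c)\,(f_c*\mu)(y)\ \text{ if }\Delta=1,\qquad f_c:=f\mathbf 1_{[0,c]}. \tag{1}$$

For correctly dated events, Efromovich [7] asked what censored observations add to uncensored ones. He showed that an $\alpha$-smooth density is estimable with mean integrated squared error (MISE) of order $n^{-2\alpha/(2\alpha+1)}$ from the uncensored observations, but only $n^{-2\alpha/(2\alpha+3)}$ from the censored ones. Aggregation then gives no asymptotic gain. His estimator based on censored observations has another property, however: it never uses the date of an event. This suggests studying aggregation when dates are unreliable.

In that case neither source is satisfactory. Dates alone do not identify $F$, and statuses alone lead to an ill-posed problem. We show that together they can do as well as an oracle who knows $\mu$. In particular, the rate of the Kaplan–Meier estimator survives when an unidentified one percent of the dates is exact and the other errors follow an arbitrary unknown law.

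The starting point is an elementary identity. If $C$ has a positive density on $[0,1]$, $\Psi(1,y)=0$, and $\dot\Psi:=\partial\Psi(t,y)/\partial t$, then

$$P\Psi:=\mathbb E\{\Psi(T,Y)\mathbf 1(T\le1)\}=-\int_0^1\mathbb E\{\Delta\dot\Psi(c,Y)\mid C=c\}\,dc. \tag{2}$$

For $\Psi(t,y)=u(t)w(y-t)$ the left side equals $\int_0^1uf\cdot\int w\,d\mu$. Hence the unobserved error can be passed through a filter $w$ of our choice, and the unknown factor $\int w\,d\mu$ can be estimated with a second function $u$. The work lies in choosing the filters from the data without losing the oracle's accuracy.

Sections 2 and 3 treat the density and the survival function. Each begins with a literature review, followed by lower bounds, estimators and upper bounds. Proofs are in Section 4 and conclusions in Section 5.

## 2. DENSITY ESTIMATION

### 2.1. Literature Review

Optimal deconvolution rates for a known error law go back to Carroll and Hall [1] and Fan [8]. They are logarithmic for normal errors. Known laws with an atom at zero are studied in [14], zeros of the characteristic function in [13], and censored data in [2]. An unknown law is usually handled through a separate sample of errors [6, 19], repeated measurements [5], or structural restrictions on the signal [4, 9].

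Identification from a correctly observed threshold indicator appears in Pei and Shen [20]. The data (1) are also a case of current status data with a continuous mark [10], where the joint law of $(T,Y)$ is identified on the follow-up interval. Identity (2) is a form of inverse density weighting [17], and the censored-data estimator of [7] uses its counterpart with $\Psi$ free of $y$. We therefore claim no novelty for identification. To our knowledge, the minimax rates below, and their attainability with $\mu$ unknown, are new.

### 2.2. Asymptotic Theory and Methodology

The following assumption holds throughout, with a fixed $M\ge10$.

**Assumption 1.** *The variables $T>0$, $C$ and $\varepsilon$ are independent. The variable $C$ takes values in $[0,1]$, where $1/M\le f^C\le M$. The density $f$ belongs to*
$$\mathcal F:=\Big\{f:\ f\le M\text{ on }[0,1],\ \int_{1/4}^{3/4}f\ge1/M\Big\}.$$

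The lifetime may exceed $1$. Only the restriction of $f$ to $[0,1]$ affects the data, and we identify $f$ with this subdensity. For $\alpha\ge1$ put $\mathcal F_\alpha:=\{f\in\mathcal F:\|f\|_{H^\alpha[0,1]}\le Q\}$, where $Q$ exceeds the Sobolev norm of the constant $1/2$. The risk is
$$\mathrm{MISE}(\tilde f):=\mathbb E\int_{1/4}^{3/4}(\tilde f-f)^2 .$$

The sample size is sufficiently large. Constants in $\lesssim$ and $\gtrsim$ depend only on $M,\alpha,Q$ and fixed auxiliary functions, unless stated otherwise. The point mass at $x$ is $\delta_x$. The *oracle* knows $\mu$ and $f^C$.

Let $\varphi(\omega):=\mathbb Ee^{i\omega\varepsilon}$ and $\xi_k:=2\pi k$. Define

$$\mathcal I(\xi):=\frac1{1+\xi^2}+\int_{-\infty}^{\infty}\frac{|\varphi(\omega)|^2}{1+(\omega-\xi)^2}\,d\omega,\qquad \mathcal I_k:=\mathcal I(\xi_k), \tag{3}$$

$$R_n(\mu):=\min_{1\le J\le n}\Big\{J^{-2\alpha}+\frac1n\sum_{k=1}^J\frac1{\mathcal I_k}\Big\}. \tag{4}$$

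The function $\mathcal I$ plays the role of the information at frequency $\xi$. Its first term is the ill-posed contribution of the statuses. Its second term replaces the quantity $|\varphi(\xi)|^2$ of ordinary deconvolution by a Poisson integral.

Call $\mu$ *regular* in either of two cases:

(a) $\mu=\eta\lambda+\mu_0$, where $\eta>0$, $\mu_0$ is any nonnegative measure on an interval $[-A,A]$, and $\lambda$ is a positive, absolutely continuous probability density with $\int(\lambda')^2/\lambda<\infty$;

(b) $\mu$ has finite support.

Case (a) includes normal and Laplace errors.

**Theorem 1.** *For every regular $\mu$,*
$$\inf_{\tilde f}\sup_{f\in\mathcal F_\alpha}\mathrm{MISE}(\tilde f)\gtrsim R_n(\mu),$$
*where the infimum is over all oracle-estimators. The constant depends on $\mu$ only through $\lambda$, $A$ and a lower bound for $\eta$ in case (a), and through the smallest atom in case (b).*

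We next construct an estimator that uses neither $\mu$ nor $f^C$. Split the sample into two halves. In half $r\in\{1,2\}$, let $j(c)$ index the subject whose censoring time is nearest to $c$, and set

$$\hat P_r\Psi:=-\int_0^1\Delta_{j(c)}\dot\Psi(c,Y_{j(c)})\,dc. \tag{5}$$

Replacing inverse density weights by spacings is an idea taken from [18].

**Lemma 1.** *Let $\Psi$ be absolutely continuous in $t$, with bounded $\dot\Psi$ and $\Psi(1,y)=0$. For every $\mu$,*

$$\mathbb E|\hat P_r\Psi-P\Psi|^2\lesssim\frac1n\min\Big\{\int_0^1\!\!\int|\dot\Psi|^2\,dy\,dt,\ \int_0^1\sup_y|\dot\Psi|^2\,dt\Big\}, \tag{6}$$

$$\mathbb E|\hat P_r\Psi-P\Psi|^4\lesssim n^{-2}\s\!up_{t,y}|\dot\Psi|^4. \tag{7}$$

Fix an infinitely differentiable $\psi$ with values in $[0,1]$, supported in $[1/16,15/16]$ and equal to one on $[1/8,7/8]$. Put $q:=\int\psi f\in[1/M,1]$ and $\theta_k:=q^{-1}\int\psi(t)f(t)e^{i\xi_kt}dt$. On $[0,1]$,
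$$\psi f=q\Big(1+2\,\mathrm{Re}\sum_{k\ge1}\theta_ke^{-i\xi_kt}\Big).$$

Let $\hat q$ be the projection of $\hat P_1\psi$ onto $[0,1]$. The first half of the sample also gives an estimate of $q\varphi$,
$$Z(\omega):=\hat P_1\{\psi(t)e^{i\omega(y-t)}\}.$$
Define

$$\nu_k(d\omega):=\frac{\delta_0(d\omega)+\mathbf 1(|\omega-\xi_k|\le\xi_k^2)\,d\omega}{1+(\omega-\xi_k)^2},\qquad \hat{\mathcal I}_k:=\frac{k^2}n+\int|Z|^2d\nu_k,$$

$$w_k(x):=\frac1{\hat{\mathcal I}_k}\int\overline{Z(\omega)}e^{i\omega x}\nu_k(d\omega),\qquad \hat\theta_k:=\hat P_2\{\psi(t)e^{i\xi_kt}w_k(y-t)\}. \tag{8}$$

This extends the frequency-domain aggregation of [7]. Each $\omega$ supplies a separate estimate of $\theta_k$. The value $\omega=0$ uses only statuses, $\omega=\xi_k$ is ordinary deconvolution, and (8) combines a continuum of such estimates with empirical inverse-variance weights. The term $k^2/n$ is a ridge, compare [13, 19].

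Let $\hat J$ minimize $J^{-2\alpha}+n^{-1}\sum_{k\le J}\hat{\mathcal I}_k^{-1}$ over $1\le J\le n$, and set
$$\hat f(t):=\hat q\Big(1+2\,\mathrm{Re}\sum_{k=1}^{\hat J}\hat\theta_ke^{-i\xi_kt}\Big).$$

**Theorem 2.** *Let $\alpha\ge1$. For every error law $\mu$, every $f\in\mathcal F_\alpha$ and every finite sequence $(a_k)$,*

$$\mathbb E\Big|\sum_ka_k(\hat\theta_k-\theta_k)\Big|^2\lesssim\frac1n\sum_k\frac{|a_k|^2}{\mathcal I_k},\qquad \mathrm{MISE}(\hat f)\lesssim R_n(\mu). \tag{9}$$

*The constants do not depend on $\mu$.*

Thus, for each regular law, ignorance of the law costs only a constant factor. If $|\varphi(\omega)|\gtrsim(1+|\omega|)^{-b}$, then $\mathcal I_k\gtrsim k^{-2\min(b,1)}$. The degree of ill-posedness never exceeds one, even for normal errors.

Now let $\mathcal E_p:=\{\mu:\mu\{0\}\ge p\}$ be the laws under which a date is exact with probability at least $p$.

**Theorem 3.** *Fix $\alpha\ge1$ and $p\in[0,1]$. With constants that may also depend on $p$,*
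$$n^{-2\alpha/(2\alpha+\kappa)}\lesssim\sup_{\mu\in\mathcal E_p}\inf_{\tilde f}\sup_{f\in\mathcal F_\alpha}\mathrm{MISE}(\tilde f)\le\sup_{\mu\in\mathcal E_p}\sup_{f\in\mathcal F_\alpha}\mathrm{MISE}(\hat f)\lesssim n^{-2\alpha/(2\alpha+\kappa)},$$
*where the infimum is over oracle-estimators and $\kappa$ is as follows.*

| Exact fraction | $p>1/2$ | $p=1/2$ | $0<p<1/2$ | $p=0$ |
|---|---|---|---|---|
| $\kappa$ | $1$ | $7/4$ | $2$ | $3$ |

The outer columns give the two rates of [7], and $\hat f$ attains all four without knowing $p$. The least favorable laws in the middle columns depend on $n$. For a fixed law with an atom at zero and an absolutely continuous remainder, $\inf_k\mathcal I_k>0$, so $\hat f$ has the classical rate however small the atom is.

## 3. ESTIMATION OF THE SURVIVAL FUNCTION

### 3.1. Literature Review

With correct dates, the Kaplan–Meier estimator [16] has mean squared error of order $n^{-1}$. With statuses only, the order is $n^{-2/3}$ [11]. Adding a non-vanishing fraction of exact lifetimes to status data restores the parametric rate [15, 22], but in those works the exact lifetimes are labelled as such. In deconvolution with a known error law, the parametric rate is available when the characteristic function does not vanish and decays slowly enough [3, 12]. Below, the exact dates are unlabelled and the characteristic function is unknown. It may also vanish on long intervals.

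### 3.2. Asymptotic Theory and Methodology

Fix $t_0\in[1/4,3/4]$ and write $\mathrm{MSE}(\tilde F):=\mathbb E(\tilde F-F(t_0))^2$. Theorems 4 and 5 assume no smoothness.

**Theorem 4.** (i) *Uniformly in $p\in[0,1]$, with the infimum over oracle-estimators,*

$$\sup_{\mu\in\mathcal E_p}\inf_{\tilde F}\sup_{f\in\mathcal F}\mathrm{MSE}(\tilde F)\gtrsim\min\Big\{\frac1{np^2},\ n^{-2/3}\Big\}. \tag{10}$$

(ii) *Fix $p<1$, and suppose that $f^C$ is known but $\mu$ is not. If $C$ is observed only when $\Delta=0$, the minimax MSE over $\mathcal F\times\mathcal E_p$ is at least $b_pn^{-2/3}$, with $b_p>0$. If $C$ is never observed, $F(t_0)$ is not identified.*

The estimator attaining (10) works scale by scale. At each scale it looks for the widest filter under which most of the retained errors are small, and then deconvolves the retained errors.

Let $U(x):=\int_x^\infty k_0$, where $k_0$ is a real Schwartz function with integral one and Fourier transform supported in $[-1,1]$. Set
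$$U_J(t):=U(J(t-t_0)),\qquad u_J:=U_J-U_{J/2}.$$
The function $u(x):=U(x)-U(x/2)$ is Schwartz and band-limited, so
$$u_J(t)=\int_{-J}^Ja_J(\xi)e^{i\xi t}d\xi,\qquad |a_J|\lesssim1/J.$$

Let $\zeta$ be infinitely differentiable with values in $[0,1]$, supported in $[-1/8,1/8]$ and equal to one near zero. Put $\psi_J(t):=\zeta(J^{2/3}(t-t_0))$. Let $\bar\psi$ equal one on $[0,1/2]$ and $\psi$ on $[1/2,1]$. Finally, put
$$v_\ell(x):=(1-|x|/\ell)_+,\qquad Z_\ell(\xi):=\hat P_1\{\psi(t)v_\ell(y-t)e^{i\xi(y-t)}\}.$$

Let $L$ be the largest power of two not exceeding $\sqrt n/2$. For $J=2,4,\dots,L$, we estimate $\tau_J:=\int u_J\psi_Jf$ as follows. If $Z_{1/J}(0)\le0$, set $\hat\tau_J:=0$. Otherwise take three steps.

**Step 1.** Let $\hat K$ be the largest power of two $K\in[1,J^{1/3}]$ with $Z_{K/J}(0)\le1.2\,Z_{1/J}(0)$. Set $\hat\ell:=\hat K/J$.

**Step 2.** Let $Z^*(\xi)$ be the projection of $Z_{\hat\ell}(\xi)$ onto the half-plane $\{\mathrm{Re}\,z\ge Z_{1/J}(0)/5\}$. Set
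$$g(y):=\int_{-J}^J\frac{a_J(\xi)e^{i\xi y}}{Z^*(\xi)}\,d\xi.$$

**Step 3.** Let $\hat\tau_J$ be the projection of $\hat q\,\hat P_2\{\psi_J(t)v_{\hat\ell}(y-t)g(y)\}$ onto the real interval $\{|\tau|\le M\|u\|_1/J\}$.

The estimator is

$$\hat F:=\hat P_1R+\sum_J\hat\tau_J,\qquad R:=\bar\psi U_L-\sum_Ju_J\psi_J. \tag{11}$$

It uses $M$, but not $p$, $\mu$ or $f^C$.

**Theorem 5.** *For every $\mu$ and every $f\in\mathcal F$,*

$$\mathrm{MSE}(\hat F)\lesssim\frac1{n\,[\mathbb P(|\varepsilon|\le n^{-1/2})]^2}. \tag{12}$$

*The estimator $\hat P_1(\bar\psi U_{n^{1/3}})$, which uses only statuses, has MSE $\lesssim n^{-2/3}$. Hence the right side of* (10) *is the order of the minimax risk over $\mathcal F\times\mathcal E_p$, both for the oracle and when $\mu$ and $f^C$ are unknown.*

Note that (12) has no logarithmic factor, and that "exact" may be relaxed to "within $n^{-1/2}$". In the worst case, dates improve the rate precisely when $pn^{1/6}\to\infty$.

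Theorem 4(ii) shows where the gain comes from. With correct dates, the censoring time of an uncensored subject carries no information about $F$. With unreliable dates, keeping it changes the risk from at least $n^{-2/3}$ to $n^{-1}$.

For a smooth density an atom is not needed, and the parametric rate can be characterized. Put $\Sigma(\mu):=\sum_{k\ge1}(k^2\mathcal I_k)^{-1}$ and
$$\check F:=\hat P_1(\bar\psi-\psi)+\hat q\Big(t_0+2\,\mathrm{Re}\sum_{k=1}^n\hat\theta_k\int_0^{t_0}e^{-i\xi_kt}dt\Big).$$

**Theorem 6.** *Let $\alpha\ge1$. For every $\mu$,*
$$\sup_{f\in\mathcal F_\alpha}\mathrm{MSE}(\check F)\lesssim\Sigma(\mu)/n.$$
*If $\mu$ is regular and $\Sigma(\mu)=\infty$, then $n\inf_{\tilde F}\sup_{f\in\mathcal F_\alpha}\mathrm{MSE}(\tilde F)\to\infty$, even for the oracle.*

## 4. PROOFS

Write $\hat h(\xi):=\int h(t)e^{i\xi t}dt$ for the Fourier transform of a perturbation $h$, and similarly for measures. The inequality $1+(a+b)^2\le2(1+a^2)(1+b^2)$ and definition (3) give

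$$(1+\xi^2)^{-1}\le\mathcal I(\xi)=\mathcal I(-\xi)\le1+\pi,\qquad \mathcal I(\xi)\le2(1+(\xi-\xi')^2)\,\mathcal I(\xi'). \tag{13}$$

We use two standard lower bounds [21, Theorems 2.2 and 2.12].

- *Two points.* If two single-observation laws have $\chi^2$-divergence at most $1/n$, the larger of the two MSEs is at least an absolute constant times the squared difference of the targets.
- *Assouad's lemma.* Suppose that the same bound holds for all neighbors in a cube $f_0+\sum_k\pm h_k$, and that the $h_k$ are orthogonal on $[1/4,3/4]$. Then the largest MISE is at least an absolute constant times $\sum_k\int_{1/4}^{3/4}h_k^2$.

**Proof of Lemma 1.** Identity (2) follows from Fubini's theorem and $-\int_T^1\dot\Psi(c,Y)dc=\Psi(T,Y)$.

Let $D_j:=\{c\in[0,1]:j(c)=j\}$. If the cell $D_{j(c)}$ extends a distance $x$ from $c$, then the open interval of length $x$ on that side of $c$ contains at most one censoring time. If $|C_{j(c)}-c|>x$, then one such interval inside $[0,1]$ contains none. Since $f^C\ge1/M$, both events have probability $\lesssim e^{-nx/B}$ for a constant $B$. Thus, uniformly in $c$,

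$$\mathbb E|D_{j(c)}|^2+\mathbb E|C_{j(c)}-c|^2\lesssim n^{-2}. \tag{14}$$

Put $G(c):=\mathbb E\{|\dot\Psi(c,Y)|^2\mathbf 1(T\le1)\}$. Given the censoring times, (5) is a sum of the independent terms $-\Delta_j\int_{D_j}\dot\Psi(c,Y_j)dc$. By Cauchy–Schwarz, its conditional variance is at most $\int_0^1|D_{j(c)}|G(c)dc$.

The conditional bias comes from replacing $\mathbf 1(T\le c)$ by $\mathbf 1(T\le C_{j(c)})$ in (2). Its squared modulus is at most
$$M\int_0^1|C_{j(c)}-c|\,dc\cdot\int_0^1G.$$
By (14), the mean squared error is $\lesssim n^{-1}\int_0^1G$. On $\{T\le1\}$ the variable $Y$ has subdensity $f*\mu\le M$, and (6) follows.

The conditional fourth central moment is $\lesssim\sup|\dot\Psi|^4(\sum_j|D_j|^2)^2$, and $\sum_j|D_j|^2=\int_0^1|D_{j(c)}|dc$. The conditional bias is at most $M\sup|\dot\Psi|\int_0^1|C_{j(c)}-c|dc$. Hence (14) also gives (7). ∎

The lower bounds rest on the following bound for the oracle's information. Let $P_f$ denote the law (1).

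**Lemma 2.** *Let $\mu$ be regular, let $1/4\le f\le3/4$ on $[0,1]$, and let $h$ be supported in $[1/16,15/16]$ with $f+h\in\mathcal F$. With constants as in Theorem 1,*

$$\chi^2(P_{f+h},P_f)\lesssim\int|\hat h(\xi)|^2\mathcal I(\xi)\,d\xi. \tag{15}$$

*In particular, if $h=\psi\,\mathrm{Re}\sum_{k\ge1}c_ke^{i\xi_kt}$ is a finite sum, the divergence is $\lesssim\sum_k|c_k|^2\mathcal I_k$.*

**Proof.** Put $H(c):=\int_0^ch$ and $h_c:=h\mathbf 1_{[0,c]}$. Since $S\ge1/4$ on $[0,1]$, formula (1) gives

$$\chi^2\lesssim\int_{1/16}^1\Big[H^2(c)+\int\frac{(h_c*\mu)^2}{f_c*\mu}\,dy\Big]dc. \tag{16}$$

We first show that for every $\omega$,

$$\int_0^1|\widehat{h_c}(\omega)|^2dc\lesssim\int\frac{|\hat h(\xi)|^2}{1+(\xi-\omega)^2}\,d\xi. \tag{17}$$

For $z\in L_2[0,1]$,
$$\int_0^1z(c)\widehat{h_c}(\omega)\,dc=\int h(t)e^{i\omega t}\Big(\int_t^1z\Big)dt.$$
The function $t\mapsto\int_t^1z$ extends to the line with $H^1$-norm $\lesssim\|z\|_2$. Duality between $H^1$ and $H^{-1}$ proves (17). The case $\omega=0$ bounds $\int_0^1H^2$ by the right side of (15).

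In case (b), $f_c*\mu$ is at least a quarter of the smallest atom wherever $h_c*\mu\ne0$. Plancherel's identity and (17) then give (15).

In case (a), $f_c*\mu\ge\eta\Lambda_c/4$, where $\Lambda_c(y):=\int_0^c\lambda(y-t)dt$. For $c\ge1/16$, this is bounded below on $[-A,A+1]$, which contains the support of $h_c*\mu_0$. The contribution of $\mu_0$ is therefore bounded as in case (b), with $\hat\mu_0$ in place of $\varphi$. Since $\lambda'$ is integrable,
$$|\hat\mu_0(\omega)|^2\lesssim|\varphi(\omega)|^2+(1+\omega^2)^{-1}.$$
The convolution of $(1+\omega^2)^{-1}$ with itself is $\lesssim(1+\xi^2)^{-1}$, so this contribution obeys (15).

For the contribution of $\lambda$, integrate by parts:
$$h_c*\lambda(y)=H(c)\lambda(y-c)+\int_0^cH(t)\lambda'(y-t)\,dt.$$
Also $\lambda(y-c)\le\Lambda_c(y)/c+\int_0^c|\lambda'(y-t)|dt$. Cauchy–Schwarz gives, for $c\ge1/16$,
$$\int\frac{(h_c*\lambda)^2}{\Lambda_c}\,dy\lesssim\Big(H^2(c)+\int_0^1H^2\Big)\Big(1+\int\frac{(\lambda')^2}\lambda\Big).$$
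This proves (15).

For the last assertion, rapid decay of $\hat\psi$ and Cauchy–Schwarz give
$$|\hat h(\xi)|^2\lesssim\sum_k|c_k|^2\big(|\hat\psi(\xi-\xi_k)|+|\hat\psi(\xi+\xi_k)|\big).$$
Now apply (13). ∎

**Proof of Theorem 1.** Let $J$ be the smallest integer with $n^{-1}\sum_{k\le J}\mathcal I_k^{-1}\ge J^{-2\alpha}$. By (13), $2\le J\le n$. Using $J-1$ in (4) gives $R_n(\mu)\lesssim J^{-2\alpha}$.

Let $\mathcal K$ be the set of even integers in $[2,2J]$. Neighboring $\mathcal I_k$ are comparable by (13), so
$$V:=\sum_{k\in\mathcal K}\mathcal I_k^{-1}\gtrsim nJ^{-2\alpha}.$$
For a small constant $a>0$, put $c_k^2:=aJ^{-2\alpha}/(V\mathcal I_k)$ and consider the cube
$$\tfrac12+\psi(t)\sum_{k\in\mathcal K}\pm c_k\cos(\xi_kt).$$

We have $\sum c_k^2k^{2\alpha}\lesssim a$, and hence $\sum c_k\lesssim\sqrt a$ because $\alpha\ge1$. For small $a$, every vertex therefore lies in $\mathcal F_\alpha$ and takes values in $[1/4,3/4]$. By Lemma 2, neighbors have divergence $\lesssim c_k^2\mathcal I_k\lesssim a/n$.

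The cosines with even $k$ are orthogonal on $[1/4,3/4]$, where $\psi=1$. Assouad's lemma gives a risk $\gtrsim\sum c_k^2=aJ^{-2\alpha}$. ∎

**Proof of Theorem 2.** The idea is that $Z$ has noise of order $k/\sqrt n$ near $\xi_k$, but this noise is multiplied by $\theta_k$, which is $O(1/k)$.

Multiplication by $\psi$ maps $H^\alpha[0,1]$ boundedly into the periodic Sobolev space, so

$$\sum_kk^2|\theta_k|^2\le\sum_kk^{2\alpha}|\theta_k|^2\lesssim1. \tag{18}$$

Put
$$E_k:=\int|Z-q\varphi|^2d\nu_k,\qquad W_k:=1+nE_k/k^2.$$
By (7), $\mathbb E|Z(\omega)-q\varphi(\omega)|^4\lesssim(1+\omega^2)^2/n^2$. Also $\int(1+\omega^2)d\nu_k\lesssim k^2$. Minkowski's inequality gives $\mathbb EW_k^2\lesssim1$.

The part of the integral (3) omitted from $\nu_k$ is at most $2\xi_k^{-2}$, which is comparable to the mass of $\nu_k$ at zero. Hence

$$\mathcal I_k\lesssim\int|\varphi|^2d\nu_k\lesssim\hat{\mathcal I}_k+E_k\le\hat{\mathcal I}_kW_k,\qquad\text{so}\qquad \mathbb E\hat{\mathcal I}_k^{-1}\lesssim\mathcal I_k^{-1}. \tag{19}$$

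Condition on the first half of the sample. The target of $\hat\theta_k$ in Lemma 1 is $q\theta_k\int w_kd\mu$. Write
$$\hat\theta_k-\theta_k=N_k+\theta_kr_k,$$
where $N_k$ is the deviation from this target and
$$r_k=\hat{\mathcal I}_k^{-1}\Big[\int\bar Z(q\varphi-Z)\,d\nu_k-k^2/n\Big].$$
Cauchy–Schwarz gives $|r_k|^2\le2k^2W_k/(n\hat{\mathcal I}_k)$. Using either $\hat{\mathcal I}_k\ge k^2/n$ or (19), we obtain

$$\mathbb E|r_k|^2\lesssim\min\{1,\ k^2/(n\mathcal I_k)\}. \tag{20}$$

Next, $\sum a_kN_k=(\hat P_2-P)\Psi$ for
$$\Psi(t,y)=\psi(t)\int e^{i\omega y}\sum_kb_k(\omega)e^{i(\xi_k-\omega)t}\,(\delta_0(d\omega)+d\omega),$$
$$b_k(\omega):=\frac{a_k\overline{Z(\omega)}\,\mathbf 1(|\omega-\xi_k|\le\xi_k^2)}{\hat{\mathcal I}_k(1+(\omega-\xi_k)^2)}.$$
Apply the second bound in (6) to the $\delta_0$ part and the first bound to the rest. Plancherel's identity in $y$ and Parseval's identity in $t$ yield

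$$\mathbb E\Big\{\Big|\sum_ka_kN_k\Big|^2\,\Big|\,\text{first half}\Big\}\lesssim\frac1n\sum_k\frac{|a_k|^2}{\hat{\mathcal I}_k^2}\int|Z|^2d\nu_k\le\frac1n\sum_k\frac{|a_k|^2}{\hat{\mathcal I}_k}. \tag{21}$$

By Minkowski's inequality, (20) and (18),
$$\mathbb E\Big|\sum_ka_k\theta_kr_k\Big|^2\lesssim\Big(\sum_k\frac{|a_k|\,k|\theta_k|}{\sqrt{n\mathcal I_k}}\Big)^2\lesssim\frac1n\sum_k\frac{|a_k|^2}{\mathcal I_k}.$$
Together with (19) and (21), this proves the first part of (9).

The cutoff $\hat J$ depends only on the first half. Parseval's identity, (18), (21) and $\mathbb E(\hat q-q)^2\lesssim1/n$ give
$$\mathrm{MISE}(\hat f)\lesssim\frac1n+\mathbb E\Big\{\hat J^{-2\alpha}+\frac1n\sum_{k\le\hat J}\hat{\mathcal I}_k^{-1}\Big\}+\sum_{k\ge1}|\theta_k|^2\,\mathbb E|r_k|^2.$$

Let $J$ attain the minimum in (4). The middle term is $\lesssim R_n(\mu)$ by the definition of $\hat J$ and (19). In the last term, use the second bound in (20) for $k\le J$ and the first for $k>J$. By (18), this term is also $\lesssim R_n(\mu)$. Finally, $1/n\lesssim R_n(\mu)$. ∎

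The next lemma shows that small errors can cancel a minority of exact dates on a whole frequency band.

**Lemma 3.** *Fix $p_0<1/2$. There are $s\in(0,1/4]$ and $\eta_0,B>0$ with the following property. For all $p\le p_0$ and $\Xi\ge1$, there is $\mu\in\mathcal E_p$ of type* (a), *with $\lambda$ standard normal, $A=1$ and $\eta\ge\eta_0$, such that*

$$\mathcal I(\xi)\le B(p^2/\Xi+\Xi^{-2})\quad\text{whenever }\big||\xi|-\Xi\big|\le s\Xi/2. \tag{22}$$

**Proof.** The measure $\gamma_0:=\delta_0+(\delta_\pi+\delta_{-\pi})/2$ has transform $1+\cos\pi\omega$, with double zeros at $\pm1$. Let $\beta$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Define a real function $w$ by
$$\hat w(\omega):=(1+\cos\pi\omega)\big[\beta((\omega-1)/s)+\beta((\omega+1)/s)\big].$$
This transform is $O(s^2)$, has second derivative $O(1)$, and is supported on a set of length $O(s)$. Therefore $|w(x)|\lesssim s^3/(1+s^2x^2)$.

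Let $\phi$ be the average of the Fejér density $(1-\cos x)/(\pi x^2)$ and its shift by $\pi$. Then $\phi(x)\asymp(1+x^2)^{-1}$, and $\hat\phi$ vanishes outside $[-1,1]$. For a large absolute constant $B_0$,
$$\gamma:=\gamma_0+[B_0s^3\phi(sx)-w(x)]\,dx\ \ge\ \gamma_0.$$
The mass of $\gamma$ is $2+B_0s^2$, and $\hat\gamma=0$ on $\pm[1-s,1+s]$. Choose $s$ so that $\eta_0:=1-p_0(2+B_0s^2)>0$.

Let $\mu_0$ be $p$ times the image of $\gamma$ under $x\mapsto x/\Xi$, restricted to $[-1,1]$. Complete it to a probability measure with a multiple of the standard normal law. The restriction removes mass $O(p/\Xi)$. Hence $|\hat\mu_0|=O(p/\Xi)$ on $\pm\Xi[1-s,1+s]$, and $|\hat\mu_0|=O(p)$ elsewhere. Substitution in (3) gives (22). ∎

**Proof of Theorem 3.** By Theorem 2, the upper bound follows if $\sum_{k\le J}\mathcal I_k^{-1}\lesssim J^\kappa$ for all $J$ and all $\mu\in\mathcal E_p$. By Theorem 1, the lower bound follows if, for $\Xi:=n^{1/(2\alpha+\kappa)}$, some $\mu\in\mathcal E_p$ satisfies $\sum_{k\le\Xi}\mathcal I_k^{-1}\gtrsim\Xi^\kappa$, with regularity constants free of $n$.

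*Case $p>1/2$.* Here $|\varphi|\ge2p-1$, so $\mathcal I_k\gtrsim1$. For the lower bound take $\mu=\delta_0$.

*Case $p=0$.* Always $\mathcal I_k\gtrsim k^{-2}$, and the standard normal law has $\mathcal I_k\lesssim k^{-2}$.

*Case $0<p<1/2$.* Let $\varepsilon'$ be an independent copy of $\varepsilon$. For $\xi\ge1$,
$$\int_{-\xi}^\xi\Big(1-\frac{|\omega|}\xi\Big)|\varphi(\omega)|^2d\omega=\xi\,\mathbb E\Big[\frac{\sin(\xi(\varepsilon-\varepsilon')/2)}{\xi(\varepsilon-\varepsilon')/2}\Big]^2\ge\xi p^2.$$
Hence $\mathcal I_k\gtrsim p^2/k$, which gives the upper bound. Lemma 3 supplies a law with $\mathcal I_k\lesssim1/\Xi$ for a number of order $\Xi$ of indices $k\le\Xi$.

*Case $p=1/2$.* Write $\mu$ as the equal mixture of $\delta_0$ and the law of a variable $X$. Put
$$\rho(\omega):=[\mathbb E\cos^2(\omega X/2)]^{1/2},\qquad \sigma(\omega):=[\mathbb E\sin^2(\omega X/2)]^{1/2}.$$
Then $|\varphi|\ge\mathrm{Re}\,\varphi=\rho^2$. The function $\sigma$ is continuous, even and subadditive, and $\sigma(\omega-\omega')\le\rho(\omega)+\rho(\omega')$.

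We claim that $\mathcal A:=\{\omega\in[0,\xi_J]:\rho(\omega)\le r\}$ has Lebesgue measure at most $12r\xi_J$. We may assume that $0<r\le1/2$ and that $\mathcal A$ is nonempty. Then $\sigma$ takes every value in $[0,1/2]$ on $[0,\xi_J]$. Choose $s_j\in[0,\xi_J]$ with $\sigma(s_j)=3jr$ for $0\le j\le1/(6r)$. If $\mathcal A+s_j$ meets $\mathcal A+s_l$, then $3r|j-l|\le\sigma(s_j-s_l)\le2r$, so $j=l$. Thus at least $1/(6r)$ disjoint translates of $\mathcal A$ lie in $[0,2\xi_J]$, which proves the claim.

For $k\le J$, the preceding case and (3) give $\mathcal I_k\gtrsim1/J+\int_{\xi_{k-1}}^{\xi_k}\rho^4$. Jensen's inequality and the claim yield
$$\sum_{k\le J}\mathcal I_k^{-1}\lesssim\int_0^{\xi_J}\frac{d\omega}{1/J+\rho^4(\omega)}\lesssim J\int_0^\infty\frac{dr}{1/J+r^4}\lesssim J^{7/4}.$$

For the lower bound take $\mu=\delta_0/2+(\delta_{\pi/\Xi}+\delta_{-\pi/\Xi})/4$. Then $|\varphi(\omega)|^2\lesssim\min\{1,|\omega-\Xi|^4/\Xi^4\}$. By (3), $\mathcal I(\xi)\lesssim1/\Xi$ for $|\xi-\Xi|\le\Xi^{3/4}$. These frequencies contribute order $\Xi^{7/4}$ to the sum. ∎

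**Proof of Theorem 4.** (i) If $p>1/4$, take $\mu=\delta_0$ and compare $1/2$ with $1/2+an^{-1/2}\psi$ for a small $a$. Lemma 2 and the two-point bound give a risk $\gtrsim1/n$.

Let $p\le1/4$. Take the law of Lemma 3 with $p_0=1/4$ and $\Xi:=\max(p\sqrt n,n^{1/3})$. Set
$$w(x):=\int b(\omega)\sin(\omega x)\,d\omega,$$
where $b\ge0$ is smooth, nonzero and supported in $[1-s/2,1+s/2]$. Then $w$ is Schwartz and $\int_{-\infty}^0w=-\int b(\omega)\omega^{-1}d\omega\ne0$. Put $h(t):=a\psi(t)w(\Xi(t-t_0))$.

Since $\psi=1$ within distance $1/8$ of $t_0$, dropping the factor $\psi$ changes $h$ by $O(a\Xi^{-2})$ in both $L_1$ and $L_2$. Without that factor, the transform is supported where (22) holds, and the squared $L_2$-norm is of order $a^2/\Xi$. Lemma 2 and (13) give
$$\chi^2(P_{1/2+h},P_{1/2})\lesssim a^2(p^2\Xi^{-2}+\Xi^{-3})\lesssim a^2/n.$$
For small $a$, both densities lie in $\mathcal F$, and $|\int_0^{t_0}h|\gtrsim a/\Xi$. The two-point bound proves (10).

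(ii) Let $S^C$ be the survival function of $C$. It is Lipschitz and bounded below on $[0,15/16]$. In the reduced data, the dates have subdensity $(fS^C)*\mu$ and the censored observations have subdensity $f^CS$.

Let $f_1$ equal $1/2$ on $[1/8,t_0]$, $1/4$ on $(t_0,7/8]$, and zero elsewhere in $[0,1]$. For a small $\ell>0$ put
$$\mu_1:=p\delta_0+\tfrac{1-p}2(\delta_\ell+\delta_{-\ell}),\qquad f_2:=\frac{(f_1S^C)*\mu_1}{S^C},\qquad \mu_2:=\delta_0.$$
Both pairs lie in $\mathcal F\times\mathcal E_p$, and they give the same subdensity of dates.

With $\Gamma(c):=\int_0^cf_1S^C$, define
$$D(c):=\int_0^c(f_2-f_1)S^C=\tfrac{1-p}2\,[\Gamma(c+\ell)-2\Gamma(c)+\Gamma(c-\ell)].$$
This is $O(\ell)$ within distance $\ell$ of the three jumps of $f_1$, and $O(\ell^2)$ elsewhere. Moreover $D(t_0)=-(1-p)S^C(t_0)\ell/8+O(\ell^2)$.

Integration by parts gives $F_2-F_1=D/S^C+O(\ell^2)$ on $[0,15/16]$, and $F_2-F_1$ is constant on $[15/16,1]$. Hence $|F_2(t_0)-F_1(t_0)|\gtrsim(1-p)\ell$ for sufficiently small $\ell$. The divergence between the reduced observations is $\lesssim\int_0^1(F_2-F_1)^2\lesssim\ell^3$.

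Taking $\ell=an^{-1/3}$ proves the first assertion. Taking a small fixed $\ell$ proves the second. ∎

**Proof of Theorem 5.** The narrowest filter, $K=1$, would cost variance of order $1/n$ at each of about $\log n$ scales. A filter $K$ times wider divides this cost by $K$. It can be used unless the mass of $\mu$ near zero grows appreciably between the two widths, and monotonicity limits how often that happens.

*Decomposition.* We have
$$R=\bar\psi\Big[U_1+\sum_Ju_J(1-\psi_J)\Big].$$
On the support of $1-\psi_J$ we have $J|t-t_0|\gtrsim J^{1/3}$. Rapid decay of $u$ and $u'$ therefore shows that $R'$ is bounded uniformly in $L$. Also
$$\int_0^1\big|\bar\psi U_L-\mathbf 1_{[0,t_0]}\big|\lesssim1/L.$$
By (6) and Minkowski's inequality,

$$\mathrm{MSE}^{1/2}(\hat F)\lesssim n^{-1/2}+\sum_J[\mathbb E(\hat\tau_J-\tau_J)^2]^{1/2}. \tag{23}$$

*Choice of the filter.* Put
$$\varphi_\ell(\xi):=\mathbb E\{v_\ell(\varepsilon)e^{i\xi\varepsilon}\},\qquad m(\ell):=\varphi_\ell(0),\qquad m_J:=m(1/J).$$
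The function $m$ is nondecreasing. For $J\le L$,
$$m_J\ge m_*:=\mathbb P(|\varepsilon|\le n^{-1/2})/2,$$
and we may assume $m_*>0$.

Fix $J$. Below, $K$ ranges over the powers of two in $[1,J^{1/3}]$ and $\ell=K/J$. The first bound in (6) gives

$$\mathbb E|Z_\ell(\xi)-q\varphi_\ell(\xi)|^2\lesssim\frac{\ell(\ell^{-1}+|\xi|)^2}n\lesssim\begin{cases}J/(nK),&\xi=0,\\ JK/n,&|\xi|\le J.\end{cases} \tag{24}$$

Let $\Omega$ be the event that $|Z_\ell(0)-qm(\ell)|\le qm(\ell)/50$ for all these $K$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\lesssim J/(nm_J^2)$. Both $\tau_J$ and $\hat\tau_J$ are bounded in modulus by $M\|u\|_1/J$, so

$$\mathbb E\{(\hat\tau_J-\tau_J)^2\mathbf 1_{\Omega^c}\}\lesssim1/(Jnm_J^2). \tag{25}$$

Let $K_J$ be the largest $K$ with $m(K/J)\le1.1\,m_J$. Since $1.1\cdot51/49<1.2$ and $1.2\cdot51/49<5/4$, on $\Omega$ we have
$$\hat K\ge K_J,\qquad m(\hat\ell)\le5m_J/4.$$

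Write $v_{\hat\ell}$ as the sum of $v_{1/J}$ and a nonnegative function. On $\Omega$, for $|\xi|\le J$,
$$\mathrm{Re}\,\varphi_{\hat\ell}(\xi)\ge m_J\cos1-(m(\hat\ell)-m_J)\ge m_J/4.$$
Thus $q\varphi_{\hat\ell}(\xi)$ lies in the half-plane of Step 2. Consequently,

$$|Z^*|\gtrsim m_J,\qquad |Z^*-q\varphi_{\hat\ell}|\le|Z_{\hat\ell}-q\varphi_{\hat\ell}|. \tag{26}$$

*Risk at one scale.* Work on $\Omega$, conditionally on the first half. Let $\Psi(t,y):=\psi_J(t)v_{\hat\ell}(y-t)g(y)$. Since $\hat\ell\le J^{-2/3}$,
$$|\dot\Psi|\lesssim\hat\ell^{-1}|g(y)|\,\mathbf 1(|y-t|\le\hat\ell).$$
Plancherel's identity and (26) give $\|g\|_2^2\lesssim1/(Jm_J^2)$. By (6), the conditional mean of $|\hat P_2\Psi-P\Psi|^2$ is

$$\lesssim\frac{\|g\|_2^2}{n\hat\ell}\lesssim\frac1{nK_Jm_J^2}. \tag{27}$$

Let $Q_J$ be the Fourier transform of $\psi_Jf$, so that $\|Q_J\|_2^2\lesssim J^{-2/3}$ and $\tau_J=\int a_JQ_J$. Independence of $T$ and $\varepsilon$ gives
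$$qP\Psi-\tau_J=\int_{-J}^Ja_JQ_J\,\frac{q\varphi_{\hat\ell}-Z^*}{Z^*}\,d\xi.$$
Apply Cauchy–Schwarz and (26), and bound the term selected by $\hat K$ by the sum over all $K$. With (24), this gives

$$\mathbb E\{|qP\Psi-\tau_J|^2\mathbf 1_\Omega\}\lesssim\frac{J^{-2-2/3}}{m_J^2}\sum_K\frac{J^2K}n\lesssim\frac{J^{-1/3}}{nm_J^2}. \tag{28}$$

Finally,
$$|\hat q\hat P_2\Psi-\tau_J|\le|\hat P_2\Psi-\tau_J/q|+|\hat q-q|\,|\tau_J|/q,$$
and the projection in Step 3 cannot increase the error. Combining (25), (27) and (28), we obtain

$$[\mathbb E(\hat\tau_J-\tau_J)^2]^{1/2}\lesssim n^{-1/2}m_J^{-1}\big(K_J^{-1/2}+J^{-1/6}\big). \tag{29}$$

*Summation.* Group the scales according to the integer $r\ge0$ for which $1.1^rm_*\le m_J<1.1^{r+1}m_*$. By monotonicity, each group consists of consecutive powers of two. If $J$ is $2^l$ times the smallest member of its group, then $m(2^l/J)\le1.1\,m_J$. Hence $K_J\ge\min(2^l,J^{1/3}/2)$, and
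$$\sum_J\frac{K_J^{-1/2}+J^{-1/6}}{m_J}\lesssim\frac1{m_*}\sum_{r\ge0}1.1^{-r}\sum_{l\ge0}2^{-l/2}+\frac1{m_*}\sum_JJ^{-1/6}\lesssim\frac1{m_*}.$$
With (23) and (29), this proves (12).

For the estimator based on statuses, (6) gives $\mathrm{MSE}(\hat P_1(\bar\psi U_J))\lesssim J/n+J^{-2}$. Take $J=n^{1/3}$. ∎

**Proof of Theorem 6.** We have
$$F(t_0)=P(\bar\psi-\psi)+\int_0^{t_0}\psi f.$$
The coefficients $\int_0^{t_0}e^{-i\xi_kt}dt$ are $O(1/k)$. By (18), the terms with $k>n$ contribute $O(n^{-3/2})$. The upper bound follows from (6), (9) and $\Sigma(\mu)\gtrsim1$.

For the converse, fix $J$, let $\Sigma_J:=\sum_{k\le J}(k^2\mathcal I_k)^{-1}$, and put
$$h(t):=\frac{a\psi(t)}{\sqrt{n\Sigma_J}}\sum_{k\le J}\frac{\sin(\xi_k(t-t_0))}{k\mathcal I_k}.$$
For large $n$, $1/2+h\in\mathcal F_\alpha$. By Lemma 2, its divergence from $1/2$ is at most $1/n$ for a small $a$ that does not depend on $J$.

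Integration by parts gives
$$\int_0^{t_0}\psi(t)\sin(\xi_k(t-t_0))\,dt=-1/\xi_k+O(k^{-3}).$$
Since $(k\mathcal I_k)^{-1}\lesssim k$,
$$\Big|\int_0^{t_0}h\Big|\ge\frac a{\sqrt{n\Sigma_J}}\Big(\frac{\Sigma_J}{2\pi}-O(1)\Big).$$
For all large $J$, the lower limit of $n$ times the minimax risk is therefore $\gtrsim\Sigma_J$. Let $J\to\infty$. ∎

## 5. CONCLUSIONS

When events are correctly dated, aggregation does not improve the rate of density estimation [7]. When they are misdated by independent errors of unknown law, verified statuses can take the place of a validation sample. For densities of Sobolev order at least one, they allow the oracle's MISE to be attained, up to a constant, at every regular error law. For bounded densities, any fixed positive fraction of exact dates gives the parametric rate for interior survival probabilities. The practical lesson is to keep the censoring time of every subject, including those whose event was observed.

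The paper contains no numerical study, and the constants in the estimators were chosen for ease of proof. Several questions remain open.

(1) The risk bounds are sharp only up to constant factors. Exact constants, limit distributions and confidence intervals are not obtained.

(2) The cutoff of the density estimator uses $\alpha$. Adaptation to $\alpha$, and density estimation for $\alpha<1$, are not treated.

(3) Theorem 1 requires a regular error law. For other laws the oracle may have more information than (3) indicates.

(4) Errors that depend on the lifetime, or on the time elapsed before censoring, as in recall data, require a different analysis.
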